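# On the Universal Simulation of Piecewise Analytic Receivers in Gaussian Noise in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a communication system that is driven by a fixed number $d$ of Gaussian variables and is available only as a program reporting whether an error occurs. We assume that its error set is piecewise analytic (globally subanalytic) jointly in these variables and the signal-to-noise ratio $n$, and that the program answers exactly at rational inputs. We give a deterministic algorithm, depending only on $d$, which for every such system and all sufficiently large $n$ finds $b\ge\log_2 n$ significant bits of the error probability in time polynomial in $b$. The cost is thus polynomial in the signal-to-noise ratio measured in decibels, however rare the errors are. The algorithm also returns an importance sampling density whose relative variance per sample is at most $1/b$. It is told nothing about the error set, not even its distance from the origin. How large $n$ must be depends on the system. The degree of the polynomial grows with $d$, and we prove that this is unavoidable for deterministic algorithms of this accuracy.

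**Index Terms**—Fading channels, Gaussian noise, importance sampling, Monte Carlo simulation, subanalytic sets.

## I. INTRODUCTION

It is usually easy to program a receiver and hard to describe the noise vectors that make it fail. Its error probability $\rho$ is therefore estimated by simulation. Counting errors takes on the order of $1/\rho$ runs, which is out of reach for a reliable system.

Importance sampling replaces the noise density $p$ by another density $q$ and weights each observed error by $p/q$. If $A$ is the error set, a single run is unbiased and has second moment

$$F_q=\int_A \frac{p(x)^2}{q(x)}\,dx .$$

The number of runs needed for a given relative accuracy is proportional to $F_q/\rho^2-1$. The difficulty is to find a good $q$ without knowing $A$.

For noise of variance $1/n$, the classical densities shift the mean to dominating points of $A$, which must first be located [20]. Bucklew and Radeke [10] removed this step by spreading the shift over an ellipsoid. Their density depends on $A$ only through its distance from the origin, and it is *efficient*: $F_q$ and $\rho^2$ have the same exponential rate in $n$. Their aim was a universal method that spares the user any study of the error set.

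Three obstacles remain. First, the distance must still be found. Second, efficiency ignores powers of $n$, and even in the plane their estimator can need an arbitrarily large power of $n$ runs (Example 2). Third, on fading channels $\rho$ is typically itself a power of $n$, so efficiency on the exponential scale says nothing.

Later work has addressed these obstacles under further assumptions. Mixtures for sums and Markov chains are studied in [9] and [11]. Recent Gaussian samplers with sharp error bounds are built around a most likely error point [18], [21]. Methods for fading channels treat sums of fading variables [3] or monotone performance functions [4]. Among black-box methods, [12] is logarithmically efficient for asymptotically homogeneous losses, and [1] gives conservative bounds. For integrands of finite smoothness, the optimal black-box cost is a power of $n$ [16].

In this paper we remove all three obstacles for piecewise analytic systems of fixed dimension. The error set may be nonconvex and disconnected, may have cusps, and may have a continuum of closest points. One algorithm, seeing only yes-or-no answers, computes $\rho$ and constructs a density with $F_q/\rho^2\to1$. Its total running time is polynomial in $\log n$. When $\rho$ is exponentially small in $n$, this is polynomial in $\log\log(1/\rho)$. We know of no earlier black-box method with such a guarantee.

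The method rests on a rigidity property. We locate the decision boundary accurately along the lines of a coarse grid and pass a single polynomial through the points found. This polynomial is forced to be exponentially small on the *whole* boundary, including features far too thin for the grid to meet. The rare part of the error set therefore never has to be searched for.

Several ingredients are borrowed. Auxiliary polynomials that nearly vanish on analytic sets come from Diophantine geometry [7] and also appear in approximate implicitization [13]. We combine them with Hironaka's uniformization theorem [5] and the two-constants theorem [19]. Our integration step uses cylindrical decomposition [2] with complex extensions of the cells, in the spirit of [6]. High-precision volume computation for explicitly given semialgebraic sets is treated by another method in [17].

Section II gives the model and the known results that we use. Section III presents the algorithm and the theorems. Section IV contains examples, and Section V discusses limitations. The proofs are in the Appendix.

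## II. PROBLEM SETUP AND PRELIMINARIES

Let $G$ be a standard Gaussian vector in $\mathbb R^d$. It carries all the randomness of the system: noise, fading coefficients, and data symbols, which can be read from extra coordinates. For each real $n>1$, let $A_n\subset\mathbb R^d$ be the error set at signal-to-noise ratio $n$, and put

$$\rho_n=\Pr(G\in A_n).$$

The model of [10], after whitening, is $A_n=\sqrt n\,A$. A *call* gives the system a rational pair $(n,x)$ and learns whether $x\in A_n$. Running time counts all bit operations outside the calls, including writing down their arguments.

A subset of $\mathbb R^m$ is *subanalytic* if, near each point of $\mathbb R^m$, it is the projection of a bounded set described locally by finitely many analytic equations and inequalities. It is *globally subanalytic*, or briefly *definable*, if it remains subanalytic when $\mathbb R^m$ is mapped semialgebraically and homeomorphically onto a bounded open cube.

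We call the system **piecewise analytic** if $\{(n,x):x\in A_n\}$ is definable. This holds for any program with a bounded number of steps built from real constants, arithmetic, roots, comparisons, and analytic functions whose arguments stay in a compact box inside their domains. The algorithm need not know these constants or functions.

It is convenient to work in a cube. Put $D=d+1$, $I=(0,1)^D$, and

$$s=\frac1n,\qquad x_i=\psi(y_i),\qquad \psi(y)=\frac1{1-y}-\frac1y .$$

The system becomes a definable set $E\subset I$, with slices $E_s=\{y:(s,y)\in E\}$, and

$$\rho_n=\int_{E_s}w,\qquad w(y)=(2\pi)^{-d/2}e^{-R(y)}\prod_i\psi'(y_i),\qquad R(y)=\frac12\sum_i\psi(y_i)^2 .$$

Since $8\le\psi'\le32+2\psi^2$, we have

$$e^{-R}\le w\le 32^d(1+R)^de^{-R}. \tag{1}$$

The second moment $F_q$ is unchanged by this change of variables.

Let $E^1$ and $E^0$ be the closures of the interiors of $E$ and $I\setminus E$. The *decision boundary* is the compact set $B=E^0\cap E^1$. It differs from the topological boundary $\partial E$ by ignoring, for example, slits of volume zero.

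We use the following facts; see [14], [15] for the first four.

- **(S1)** A set described by a first-order formula over $\mathbb R$ from definable sets is definable.
- **(S2)** The slices of one definable set, which we call a definable family, have a bounded number of connected components.
- **(S3)** A nonempty definable set $X$ is a finite disjoint union of definable analytic submanifolds, and $\dim(\overline X\setminus X)<\dim X$. In particular, $\partial X$ is null, and $X$ is null if its interior is empty.
- **(S4)** Near $0$, a definable function on $(0,1)$ is continuously differentiable, and is either zero or asymptotic to $cs^a$ with $c\ne0$.
- **(S5)** A compact subanalytic set is the image of a compact real analytic manifold under an analytic map [5, Th. 0.1].

For a polynomial $Q$, let $\|Q\|$ be the sum of the moduli of its coefficients. Suppose that $Q$ has $m$ variables and degree at most $k$, where $k\ge1$. The Remez inequality [8] states that $\sup_{[0,1]^m}|Q|\le(4m/\operatorname{vol}Y)^k\sup_Y|Q|$ for measurable $Y\subset[0,1]^m$. Lagrange interpolation gives $\|Q\|\le(4e)^{mk}\sup_{[0,1]^m}|Q|$. Hence

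$$\operatorname{vol}\{y\in[0,1]^m:|Q(y)|\le\tau\|Q\|\}\le C_m\tau^{1/k}. \tag{2}$$

Finally, when the number of variables is fixed, the following can be done in polynomial time for rational polynomials written densely [2]: computing resultants and squarefree parts, approximating real roots, deciding first-order statements, describing the connected components of a semialgebraic set, and finding a rational cube in a nonempty open semialgebraic set. One inequality of degree $O(k)$ defines at most $O(k^d)$ components in $(0,1)^d$ [2].

## III. ESTIMATORS OF POLYLOGARITHMIC COST

The inputs are integers $n\ge4$ and $b\ge\log_2n$. Put

$$s=1/n,\qquad \ell=\lceil\log_2b\rceil,\qquad L=b\ell,\qquad M=(L\ell)^D .$$

**Step 1 (Fit).** Call the system at every point of the grid $M^{-1}\mathbb Z^D\cap I$. Whenever two adjacent points give different answers, bisect the edge between them $DM$ times and record an endpoint of the last interval. Let $k$ be the least positive integer for which $\binom{k+D}{D}$ exceeds the number of recorded points. Solve a linear system to find a polynomial $P$ of degree at most $k$, with $\|P\|=1$, that vanishes at all of them.

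**Step 2 (Slice).** Among the values $s+j2^{-L}/k$, $0\le j\le k$, choose $s'$ to maximize $\|P(s',\cdot)\|$. Put

$$Q=\frac{P(s',\cdot)}{\|P(s',\cdot)\|},\qquad \Omega=\{y\in(0,1)^d:|Q(y)|>2^{-kL}\}.$$

**Step 3 (Label).** In each component of $\Omega$, choose a rational cube and call the system, at $s'$, on a grid of $L^d$ points of that cube. Let $S$ be the union of the components in which most answers are errors.

**Step 4 (Integrate).** Without further calls, cut $S$ into analytic images of boxes on which the transformed integrand is nearly constant, discarding a negligible part. Integrate $w$ over each box by interpolation. To sample, choose a box in proportion to its integral and map a uniform point of it into $S$. With probability $1/L$, use a uniform point of $(0,1)^d$ instead. The Appendix gives the details.

**Theorem 1:** For each $d$ there is a constant $K$ with the following property. For every piecewise analytic system in dimension $d$ with $\rho_n>0$ for all large $n$, there is $n_0$ such that the following hold for all $n\ge n_0$ and $b\ge\log_2n$.

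(a) The algorithm returns $\log\rho_n$ with absolute error at most $2^{-b}$.

(b) It returns an everywhere positive density $q$ with

$$F_q\le\Big(1+\frac1b\Big)\rho_n^2 .$$

(c) It makes at most $b^{(d+1)^2+1}$ calls and uses at most $b^K$ bit operations.

*Remark 1:* A sample from $q$ and its weight cost $b^{O(1)}$ real operations, counting uniform random numbers, exponentials, and real roots of univariate polynomials as operations. As usual, unbiasedness refers to exact arithmetic.

The reason the algorithm works is the following property of Step 1.

**Theorem 2:** For every definable $E\subset I$ there are $c,C>0$ such that, for all large $M$, any polynomial produced by Step 1 satisfies

$$k\le CM^{d/D},\qquad \sup_B|P|\le e^{-cM}.$$

*Remark 2:* By (2), a grid of spacing $1/M$ thus confines the whole decision boundary to a polynomial sublevel set of volume $\exp(-c'M^{1/D})$. Moreover, Step 1 calls the system only at signal-to-noise ratios up to $M$. When $b$ is of order $\log n$, these are polylogarithmic in the target value. The boundary at the target is obtained by extrapolation, and the calls of Step 3 only decide which side is which.

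Up to the value of the exponent, Theorem 1 cannot be improved.

**Theorem 3:** Consider deterministic algorithms with unlimited computation.

(a) Suppose an algorithm estimates $\rho_n$ within a factor of two, for all large $n$, for each system $A_n=\{x\in\mathbb R:x>a\sqrt n\}$ with $1\le a\le2$. Then for almost every $a$ it makes at least $(1-o(1))\log_2n$ calls as $n$ runs through the powers of two.

(b) Let $d\ge2$ and $0<\gamma<d-1$. No algorithm achieves Theorem 1(a) with at most $b^\gamma$ calls for all the systems of that theorem, even when $n_0$ may depend on the system.

## IV. EXAMPLES

*Example 1 (A Fixed Receiver in Small Noise):* Let $A_n=\sqrt n\,A$, with $A$ definable and of positive volume. This covers maximum-likelihood detection of a finite signal set, decision feedback over a finite block, and min-sum decoding with a fixed number of iterations. In particular, it covers the first three examples of [10].

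Their fourth example involves cosines of the noise and becomes definable once the noise is restricted to a ball. So does a fixed number of sum-product iterations with a fixed input scaling. If the open ball contains an interior point of $A$, discarding errors outside it changes $\rho_n$ by a relative amount that is exponentially small in $n$.

*Example 2 (A Cusp):* For an integer $m\ge2$, let

$$A=\{(1+u,v):0<u<1,\ |v-u^2e^u|<u^m\}.$$

Direct integration shows that $\rho_n$ is of order $n^{-m}e^{-n/2}$. A fixed fraction of this probability lies in $V=A\cap\{\|x\|^2\le1+2/n\}$. The set $V$ occupies a fraction $O(n^{-m})$ of every circle about the origin. For any rotation invariant density $q$ of the noise, the Cauchy–Schwarz inequality therefore gives

$$F_q\ge\frac{\Pr(G/\sqrt n\in V)^2}{\int_Vq}\ge c\,n^m\rho_n^2 .$$

This applies to the density of [10] for every value of its parameter. Theorem 1 gives cost $O((\log n)^K)$, with $K$ independent of $m$.

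*Example 3 (Fading):* Consider a fixed block of transmissions $Y=HX+W/\sqrt n$ over a multiple-antenna channel with correlated Rayleigh or Rician fading. Let the receiver estimate $H$ from noisy pilots by least squares and then apply linear, successive-cancellation, or minimum-distance detection. The error set is semialgebraic, so Theorem 1 applies. Whenever $\rho_n\le n^{-c}$ for some $c>0$, the cost of any fixed relative accuracy is polynomial in $\log(1/\rho_n)$. Neither the diversity order nor the set of bad channel matrices has to be identified.

## V. DISCUSSION

For piecewise analytic systems of fixed dimension, the aim of [10] can be met without any parameter. The relative variance tends to zero, and the cost of achieving this is polylogarithmic in the signal-to-noise ratio.

This is a complexity result, and we have not implemented the algorithm. The exponent $K$ from our proof is very large, and the system must be evaluated with $b^{O(1)}$ bits of precision. Exponentials of unbounded arguments are outside the class. Thus the theorem does not cover untruncated lognormal shadowing, or sum-product decoding whose input scaling grows with $n$.

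The threshold $n_0$ cannot be made uniform. After $b^{O(1)}$ calls, one can add to the error set a ball of radius $b^{-O(1)}$ near the origin that avoids all of them. The new system is still piecewise analytic, and its error probability at the given $n$ may be far larger.

We leave open whether unbounded exponentials can be allowed at the same cost. We also do not know whether a randomized algorithm can reach a fixed relative accuracy with an exponent independent of $d$. Theorem 3 does not exclude this.

## APPENDIX

Positive constants $c,C$ may change from line to line. They depend on $d$ and the system, but not on $n$, $b$, or $M$. Exponents written $O(1)$ in running times depend only on $d$.

### A. Two Elementary Lemmas

**Lemma 1:** For a definable family of sets $X\subset[0,1]^d$ there is $C$ such that:

(i) if $X$ contains no closed axis-parallel cube of side $v$, then $\operatorname{vol}X\le Cv$;

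(ii) if $X$ is null, it contains at most $CL^{d-1}$ points of any product grid with $L$ values per coordinate.

*Proof:* Put $X_0=X$ and $X_i=\{y:y+[0,v]e_i\subset X_{i-1}\}$. By (S1) and (S2), each line in direction $e_i$ meets $X_{i-1}$ in boundedly many intervals, uniformly in $v$. Each interval loses length at most $v$ in passing to $X_i$. Since $X_d$ is empty, (i) follows.

For (ii), use induction on $d$; the case $d=1$ is (S2). A line in direction $e_d$ meets $X$ either in boundedly many points or in a set containing an interval. By Fubini's theorem, the lines of the second kind are indexed by a null set in dimension $d-1$, and these sets form a definable family. So only $O(L^{d-2})$ grid lines are of the second kind. ∎

Put $\kappa=2^{-d-2}$.

**Lemma 2:** Let $f$ be holomorphic, with $|f|\le1$, on a polydisc in $\mathbb C^d$ with real center. Consider a real box inside the concentric polydisc whose radii are multiplied by $\kappa$. Let $\mathcal I$ be tensor polynomial interpolation at $\nu\ge2$ equally spaced nodes per side of the box, endpoints included. Then, on the box,

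$$|\mathcal If|\le2^{d\nu}\max_{\text{nodes}}|f|,\qquad |f-\mathcal If|\le4d\,4^{-\nu}.$$

*Proof:* The one-dimensional Lagrange polynomials are bounded on the interval by $\binom{\nu-1}{j}$. This gives the first inequality, for any function. By Cauchy's estimates, the Taylor polynomial of degree less than $\nu$ in each variable approximates $f$ on the box within $d\kappa^\nu(1-\kappa)^{-d}\le2d\kappa^\nu$. Since $\mathcal I$ reproduces this polynomial, $|f-\mathcal If|\le(1+2^{d\nu})2d\kappa^\nu$. ∎

### B. Proof of Theorem 2

By (S2), the answer changes boundedly often along each of the at most $DM^d$ grid lines. Hence at most $CM^d$ points are recorded, and $k\le CM^{d/D}$. In particular, $k=o(M)$. We may assume that $B$ is nonempty.

*Regular points are dense.* Let $\Gamma$ be the set of points of $I\cap\partial E$ near which $\partial E$ is an analytic hypersurface with $E$ filling one side and its complement the other. This is a relatively open subset of $B$. We claim that it is dense in $B$.

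By (S3), $\partial E$ is an analytic hypersurface outside a closed definable set $\Sigma$ of dimension at most $D-2$. Let $O$ be the intersection of $I$ with an open ball centered in $B$. Then $O\setminus\Sigma$ is connected. If $O$ missed $\Gamma$, the indicator of $E$ on $O\setminus\partial E$ would extend to a locally constant function on $O\setminus\Sigma$. This is impossible, because $O$ contains interior points of both $E$ and $I\setminus E$.

*Smallness near a regular point.* Fix $z^*\in\Gamma$. After reordering coordinates, $B$ is near $z^*$ the graph of an analytic function $h$ of $d$ variables. Choose a small polydisc, centered at the projection of $z^*$, on which $h$ is holomorphic and bounded. There the function $f(z)=P(z,h(z))$ is holomorphic and bounded by $C^k$.

For large $M$, choose a box as in Lemma 2 whose nodes are consecutive grid points, with $cM\le\nu\le M$, and which contains a fixed neighborhood of the center. The grid line above each node crosses the graph, and the answer changes on an edge containing the crossing. Step 1 therefore records a zero of $P$ within $2^{-DM}$ of the crossing. The partial derivatives of $P$ are at most $k$ in modulus on $I$, so $|f|\le k2^{-DM}$ at every node. Lemma 2 gives

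$$|f|\le k2^{d\nu-DM}+4d\,C^k4^{-\nu}\le e^{-cM}$$

on the box. Thus $|P|\le e^{-cM}$ on a fixed neighborhood of $z^*$ in $B$. So far, the constant depends on $z^*$.

*Propagation to all of $B$.* By (S5), $B=\varphi(\mathcal N)$ for an analytic map $\varphi$ on a compact analytic manifold $\mathcal N$. Keep only those components of $\mathcal N$ whose images meet $\Gamma$. There are finitely many. The union of their images is closed and contains $\Gamma$, so it equals $B$. It suffices to treat one such component. By the previous paragraph, $|P\circ\varphi|\le e^{-cM}$ on a fixed nonempty open subset of it.

Cover the component by finitely many coordinate cubes $(-1,1)^m$ in which $\varphi$ extends boundedly and holomorphically to the polydisc of radius $2$. For a suitable $C$, the function $g=C^{-k}P\circ\varphi$ has modulus at most $1$ on all these polydiscs.

Let $\mathcal J\subset[-1,1]$ be a nondegenerate closed interval. The two-constants theorem [19], applied to the disc of radius $2$ slit along $\mathcal J$, gives $\theta>0$ such that

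$$\sup_{[-1,1]}|g_0|\le\Big(\sup_{\mathcal J}|g_0|\Big)^\theta$$

for every holomorphic $g_0$ of modulus at most $1$ on that disc. Apply this to each variable in turn. A bound $|g|\le e^{-cM}$ on a fixed nonempty open subset of a coordinate cube then gives the same bound, with smaller $c$, on the whole cube.

The component is connected, so finitely many such steps through overlapping cubes reach all of it. Since $k=o(M)$, the factor $C^k$ is absorbed by decreasing $c$. ∎

### C. From Volume to Relative Probability

From now on $n$ is large. Then $b$ and $\ell=L/b$ are large too, and $n^C2^{-cL}\le2^{-cL/2}$ for any fixed $c,C$.

Let $r(s)$ be the infimum of $R$ over the interior of $E_s$. By hypothesis and (S1)–(S3), it is finite and definable for all small $s$.

**Lemma 3:** Let $s=1/n$, $s\le s'\le s+2^{-L}$, and $r=r(s)$. Then:

(i) $r\le n^C$ and $|r(s')-r|\le1$;

(ii) $\operatorname{vol}\{y\in E_{s'}:R(y)<r(s')+1\}\ge n^{-C}$;

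(iii) almost everywhere on $E_s\cup E_{s'}$, we have $R\ge r-1$ and $w\le n^C\rho_ne^{-(R-r)/2}$;

(iv) $\operatorname{vol}(E_s\triangle E_{s'})\le2^{-cL}$.

*Proof:* Part (i) follows by applying (S4) to $r(\cdot)$ and its derivative.

The set in (ii) has nonempty interior. The supremum of the sides of the cubes it contains is therefore a positive definable function of $s'$, and (S4) gives (ii).

Taking $s'=s$ in (ii) and using (1), we get $\rho_n\ge n^{-C}e^{-r}$. The boundaries of the two slices are null, so $R\ge r-1$ almost everywhere on them. For such $R$,

$$(1+R)^de^{-R}\le C(1+r)^de^{-r}e^{-(R-r)/2}.$$

Together with (1) and (i), this proves (iii).

For (iv), the values of $\sigma$ at which the slice $(\partial E)_\sigma$ is not null form a null definable set, hence a finite one. Choose $s_0$ so that these slices are null for $0<\sigma\le s_0$. Let $Y(\sigma,h)$ be the union of the slices of $\partial E$ over $[\sigma,\sigma+h]$. Then

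$$E_s\triangle E_{s'}\subset Y(s,2^{-L}).$$

For small $v$, let $h(v)$ be the supremum of those $h\in[0,1]$ for which no $Y(\sigma,h)$ with $v\le\sigma\le s_0$ contains a cube of side $v$. We have $h(v)>0$. Otherwise, by compactness of $\partial E$, a limit of such cubes would lie in a single null slice.

By (S4), $h(v)>v^{C_1}$ for some $C_1$ and all small $v$. Take $v=2^{-L/C_1}$, which is at most $s$. Then $Y(s,2^{-L})$ contains no cube of side $v$, and Lemma 1(i) proves (iv). ∎

### D. Analytic Charts in Polynomial Time

**Lemma 4:** Let $\lambda\ge2$. Consider at most $3d+2$ nonzero integer polynomials $f_j$ in $d$ variables, with degrees at most $\lambda$ and coefficients at most $2^\lambda$ in modulus. There is $\Lambda=\lambda^{O(1)}$ such that $(0,1)^d$ can be partitioned, up to a null set, into at most $\Lambda$ cells with the following properties.

(i) No $f_j$ vanishes on a cell. Each cell is the image of $(0,1)^d$ under an analytic diffeomorphism $\Phi$ with Jacobian $0<J\le1$.

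(ii) For $u\in U=[2^{-\lambda},1-2^{-\lambda}]^d$, the map $\Phi$ extends holomorphically to

$$\Delta(u)=\{v\in\mathbb C^d:|v_i-u_i|<\min(u_i,1-u_i)/\Lambda\ \text{ for all }i\}.$$

Each of the functions $g=J$ and $g=f_j\circ\Phi$ satisfies $2^{-\Lambda}\le|g(u)|\le2^\Lambda$, and $|g/g(u)-1|\le1/\lambda$ on $\Delta(u)$.

(iii) The cells can be listed in polynomial time. The functions $\Phi$ and $J$ can be evaluated at rational points of $U$ in time polynomial in $\lambda$, the input length, and the number of bits requested.

*Proof:* We construct polynomials $T_i\in\mathbb Z[y_1,\dots,y_i]$, starting from $T_d=y_d(1-y_d)\prod_jf_j$. Given $T_i$, let $H_i$ be the squarefree part of

$$\operatorname{Res}_z\big(T_i(y_{<i},z),\,T_i(y_{<i},2y_i-z)\big).$$

Wherever the leading coefficient of $T_i$ in $y_i$ is nonzero, the roots of $H_i$ are the midpoints of pairs of roots of $T_i$, including those roots themselves. Let $T_{i-1}$ be the product of the leading coefficients of $T_i$ and $H_i$, the discriminant of $H_i$ in $y_i$, and, if $i>1$, the factor $y_{i-1}(1-y_{i-1})$. All these polynomials are nonzero and have size $\lambda^{O(1)}$.

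Now construct the cells upward. Over a cell on which $T_{i-1}\ne0$, the real roots of $H_i$ are distinct analytic functions, and they include $0$ and $1$. For consecutive roots $\alpha<\beta$ in $[0,1]$, take the cell $\alpha<y_i<\beta$ and put

$$\Phi_i=\alpha+u_i(\beta-\alpha).$$

On this cell $T_i\ne0$. The Jacobian is the product of the $d$ widths $\beta-\alpha$. This proves (i).

For (ii), call a number *moderate* if its modulus lies between $2^{-\lambda^{O(1)}}$ and $2^{\lambda^{O(1)}}$. We use the following consequence of the Borel–Carathéodory inequality. Suppose $g$ is holomorphic and has no zeros on a polydisc centered at $u$, with $|g|\le2^W$ and $|g(u)|\ge2^{-W}$. After the radii are multiplied by $\delta\le1/2$,

$$|\log(g/g(u))|\le6W\delta. \tag{3}$$

We show by induction on $i$ that, on a polydisc of the form in (ii), the first $i$ components of $\Phi$ are holomorphic and bounded by $2$, and $T_i\circ\Phi$ is moderate throughout. For $i=0$ this holds because $T_0$ is a nonzero integer.

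Assume the claim for $i-1$. The displayed factors of $T_{i-1}$ are bounded by $2^{\lambda^{O(1)}}$ and their product is moderate, so each is moderate. The roots of $H_i$ are therefore distinct holomorphic functions on the polydisc. By Cauchy's root bound and the product formula for the discriminant, their differences are moderate. By (3), shrinking the radii by a factor $\lambda^{O(1)}$ keeps every difference within $1\%$ of its central value. By continuity, the roots of $T_i$ form a fixed subset of these functions.

Let $\zeta$ be a root of $T_i$, and let $|v_i-u_i|<\min(u_i,1-u_i)/100$. At the real center, $\operatorname{Re}\zeta=(\zeta+\bar\zeta)/2$ is a root of $H_i$, so it lies outside $(\alpha,\beta)$. Suppose that $\operatorname{Re}\zeta\le\alpha$; the other case is symmetric. Write

$$\Phi_i-\zeta=v_i(\beta-\alpha)+(\alpha-\zeta).$$

At the center, the first term is positive and moderate, and the second has nonnegative real part. The modulus of their sum is thus at least the modulus of each. On the polydisc each term changes by at most $3\%$, so the sum changes by at most $6\%$ and stays moderate.

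Multiplying over the roots shows that $T_i\circ\Phi$ is moderate. The choice $\zeta=0$ gives $|\Phi_i|\le2$. This completes the induction.

It follows that $J$ and all $f_j\circ\Phi$ are moderate, and one more application of (3) proves (ii).

All leading coefficients and root separations met when evaluating $\Phi$ on $U$ are moderate. Successive root approximation with $\lambda^{O(1)}$ guard bits therefore evaluates $\Phi$ and $J$. The cells are listed by counting real roots above the successive points with $u_i=1/2$. This proves (iii). ∎

### E. Proof of Theorem 1

*The set found by Steps 1–3.* Theorem 2 gives

$$kL\le CM^{d/D}L=CM/\ell. \tag{4}$$

Interpolate $P$ in its first variable at the $k+1$ values of Step 2. Each Lagrange polynomial has norm at most $(2k2^L)^k$. Since $4k\le2^L$, we obtain $\|P(s',\cdot)\|\ge2^{-2kL}$. By Theorem 2 and (4), on the slice $B_{s'}$,

$$|Q|\le2^{2kL}e^{-cM}\le2^{-kL}.$$

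Hence $\Omega$ misses $B_{s'}$.

The closed sets $E^0$ and $E^1$ cover $I$. Each component of $\Omega$, being connected, therefore lies in the slice of one of them and misses the other. Outside the null set $(\partial E)_{s'}$, all answers in that component agree. By Lemma 1(ii), only $O(L^{d-1})$ of the $L^d$ calls can fall in this null set, so the majority vote is correct. With (2), this gives

$$\operatorname{vol}(S\setminus E_{s'})=0,\qquad \operatorname{vol}(E_{s'}\setminus S)\le C2^{-L}. \tag{5}$$

*Details of Step 4.* The set $S$ is open. By (5) and Lemma 3(ii), $\inf_SR$ lies between $r(s')$ and $r(s')+1$. Find $t=\lfloor\inf_SR\rfloor$ by binary search in $[0,2^L]$, using the decision procedure. Then $|t-r|\le2$.

Apply Lemma 4 to the polynomials

$$y_i,\qquad 1-y_i,\qquad y_i^2+(1-y_i)^2,\qquad 2(R-t)\prod_iy_i^2(1-y_i)^2,$$

together with an integer multiple of $Q^2-4^{-kL}$. Choose $\lambda\ge L^2$, with $\lambda=b^{O(1)}$, large enough for their sizes. Every cell is either contained in $S$ or disjoint from it. Retain those contained in $S$; on them $R>t$.

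Partition $[2^{-\lambda},1-2^{-\lambda}]$ into $\lambda^{O(1)}$ rational intervals, each of length at most $\kappa\min(u,1-u)/\Lambda$, where $u$ is its midpoint. Their products partition $U$ into boxes.

For each retained cell and each box, evaluate $R\circ\Phi-t$ at the center $u$ with error at most $1$. Keep the box if the computed value is at most $L$. Let $S'\subset S$ be the union of the images of the kept boxes.

The functions $R-t$ and $\psi'(y_i)$ are products and quotients of the listed polynomials. On $\Delta(u)$ they therefore equal their central values times $1+O(1/\lambda)$. For a kept box, the holomorphic integrand $f=e^t(w\circ\Phi)J$ consequently satisfies

$$f(v)=f(u)\big(1+O(1/L)\big),\qquad v\in\Delta(u). \tag{6}$$

Apply Lemma 2 with $\nu=L$ and integrate the interpolant. This gives the integral of $f$ over the box with relative error $O(4^{-L})$. The node values are needed to relative accuracy $2^{-(d+2)L}$, which Lemma 4 provides in polynomial time. Summing, we obtain $\int_{S'}w$ with relative error $O(4^{-L})$, in the form $e^{-t}$ times a rational number.

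*Proof of (a).* Since $J\le1$, the images of $(0,1)^d\setminus U$ have total volume at most $2d\Lambda2^{-\lambda}\le2^{-L}$. On the images of the discarded boxes, $R-r\ge L/2$.

By (5) and Lemma 3(iv), the set $E_s\triangle S'$ thus consists of a part of volume at most $2^{-cL}$ and a part on which $R-r\ge L/2$. Up to a null set, it lies in $E_s\cup E_{s'}$. Lemma 3(iii) gives

$$\int_{E_s\triangle S'}\Big(\frac{w}{\rho_n}\Big)^j\le n^C2^{-cL}\le2^{-cL/2},\qquad j=1,2. \tag{7}$$

Since $L/b\to\infty$, the case $j=1$ proves (a).

*Proof of (b).* Choose a kept box with probability $\pi$ proportional to its computed integral. Draw $v$ uniformly from it and return $y=\Phi(v)$. The resulting density on $S'$ is

$$q_1(y)=\frac{\pi}{J(v)\operatorname{vol}(\text{box})}.$$

By (6) and (7), $w/q_1=(1+O(1/L))\rho_n$ almost everywhere on $S'$. For $q=(1-1/L)q_1+1/L$, the case $j=2$ of (7) gives

$$F_q=\int_{E_s}\frac{w^2}{q}\le\big(1+O(1/L)\big)\rho_n^2+L\int_{E_s\setminus S'}w^2\le\Big(1+\frac1b\Big)\rho_n^2 .$$

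To evaluate $q$ at a point, locate its coordinates successively among the roots of the $H_i$ and invert the triangular map $\Phi$. This also justifies Remark 1.

*Proof of (c).* Step 1 makes at most $M^D+CM^d\cdot DM$ calls. Step 3 makes $O((kL)^d)$ calls. By (4), the total is

$$O(M^D)=O\big((b\ell^2)^{D^2}\big),$$

which is at most $b^{D^2+1}$ for large $b$.

The linear system of Step 1 has $b^{O(1)}$ rational entries of length $b^{O(1)}$. All later operations are polynomial-time operations, in a fixed number of variables, on data of length $b^{O(1)}$. The exponent depends only on $d$. ∎

### F. Proof of Theorem 3

(a) Fix $n$ and $\eta>0$. Runs with at most $(1-\eta)\log_2n$ calls produce at most $n^{1-\eta}$ different outputs. The Gaussian tail bound gives $|\partial_a\log\rho_n|\ge n$, so each output is correct only on an interval of values of $a$ of length at most $2/n$. The values of $a$ for which such a run succeeds therefore have measure at most $2n^{-\eta}$. This is summable over the powers of two, and the Borel–Cantelli lemma proves (a).

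(b) Consider the Banach space of real power series $h$ in $d-1$ variables with norm $\|h\|_*=\sum_\alpha|h_\alpha|2^{|\alpha|}$. For $\|h-\tfrac12\|_*<\tfrac14$, the set

$$\{x\in[0,1]^d:x_d<h(x_1,\dots,x_{d-1})\}$$

defines a piecewise analytic system that does not depend on $n$.

Suppose that the algorithm exists, and run it with $n=2^b$. Let $\mathcal H_j$ be the set of $h$ whose graph contains no rational point and for which the algorithm succeeds, with at most $b^\gamma$ calls, for all $b\ge j$. These sets cover the ball except for countably many closed hyperplanes. By Baire's theorem, some $\mathcal H_j$ is dense in a ball of some radius $2\eta$ centered at a point $h\in\mathcal H_j$.

Take $b$ large. Counting coefficients gives a nonzero polynomial $g$, of degree at most $k=O(b^{\gamma/(d-1)})=o(b)$, that vanishes at the first $d-1$ coordinates of every call made on $h$. Scale it so that $\|g^2\|_*=\eta$. Since $\|g^2\|_*\le4^k\|g\|^2$, inequality (2) gives

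$$\int_{[0,1]^{d-1}}g^2\ge c\,\eta\,C^{-k}=2^{-o(b)}.$$

The Gaussian density is bounded below on the cube. Hence the error probabilities for $h$ and $h+g^2$ differ by at least $2^{-o(b)}$.

No call lies on the graph of $h$, so $h+g^2$ and all functions close enough to it give the same answers as $h$. By density, some such function belongs to $\mathcal H_j$ and has error probability differing from that of $h$ by at least $2^{-o(b)}$. The algorithm returns the same value for both, which contradicts the accuracy $2^{-b}$. ∎
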